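# What Influence Functions Leave Out: One Small Perturbation Can Reprogram Nearly Every Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions (IF) estimate how a model responds when training examples are slightly re-weighted or relabelled. Their accuracy decays with training time. One may hope that what they miss is particular to each run and disappears when averaging over seeds. We prove that it can instead be shared by nearly all seeds, and be essentially arbitrary. Consider an overparameterized fully connected network of any depth, with a standard smooth activation and a generic training set. We show that arbitrarily small, time-dependent changes to the weights and labels of the examples can make gradient flow imitate *any* smooth update rule on the zero-loss manifold that respects the symmetries of the network. The perturbation is fixed in advance, never observes the model, and works uniformly on any compact set of checkpoints avoiding a set of codimension two. In particular, it can simulate fine-tuning on data that the model never sees. If the last hidden layer has more units than there are examples, a single perturbation drives all but an arbitrarily small fraction of the successfully trained seeds close to any prescribed interpolating network, up to symmetry.

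## 1 Introduction and related work

Influence Functions (IF) [KL17] and their trajectory-based relatives [PLKS20] attribute a prediction to the training data by asking how it would change under a small perturbation of the loss. Schioppa et al. [SFTZ23] examined the assumptions behind this approach. They allow the perturbation to be a time-dependent vector, and they handle a degenerate Hessian by freezing the parameters in its kernel. One problem survives their analysis: perturbed and unperturbed runs drift apart, so first-order predictions expire. They bound the size of this divergence but do not describe its content. They also correct predictions by fine-tuning on relabelled examples, and leave the relation to model editing open.

A common response to the instability of single runs is to attribute averages or distributions over seeds [I+22, M+25]. Is the divergence then only noise? Or can a small perturbation, given time, have a large effect that is the *same* across runs?

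We answer this by determining which update rules small perturbations can carry out on many models at once. On the zero-loss manifold, away from a set of codimension two, *the symmetry of the architecture is the only restriction*.

Our first contribution (Theorem 1) concerns the Lie brackets of the per-example gradients. Such brackets describe the effect of data order [RPP25], determine the conservation laws shared by all datasets [MGP23], and appear in the analysis of label noise [LWA22]. We show that on one fixed generic dataset they span every direction. We also show that the response of the training outputs identifies the network up to symmetry. These are controllability and observability properties in the sense of [HK77].

Brackets that span allow one to steer a *known* model. They do not by themselves give one perturbation for a continuum of unknown models. This distinction matters throughout the literature on teaching through data. Iterative label synthesis [L+21] uses feedback from the learner, and the theorem explaining subliminal learning [C+25] assumes that teacher and student share their initialization. Label distillation [BYH20] and data-ordering attacks [S+21] give empirical evidence of effects that need less knowledge of the model.

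Our second contribution (Theorem 2) is a mechanism that replaces feedback. A model follows oscillating labels with a lag that depends on its own gradient dot products, which are its TracIn scores. We use this lag to make *each model move at a speed that is any chosen function of its own self-influence*. Polynomial approximation in an unknown parameter is a known idea in the control of spin ensembles [LK09]. Here the parameter is a function of the moving state.

Our third contribution (Theorem 3) extends this single operation to every symmetric update rule. Earlier results on controlling whole diffeomorphisms allow arbitrary state-dependent multipliers [AC09], or assume an approximation property that is then verified for designed vector fields [AS20]. Results for generic vector fields concern finitely many points [CLT20, AL24]. In our problem the network dictates the vector fields. We construct a module inside the Lie algebra they generate, a strategy borrowed from complex geometry [KK08].

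Finally, Section 5 derives the consequences for editing models through their data and for attribution over seeds.

## 2 Definition of Perturbed Training and Notation

**The network.** Let $f(\theta,x)$ be a fully connected network with biases, input $x\in\mathbb R^d$, a scalar affine output unit and parameters $\theta\in\mathbb R^N$. It has one or more hidden layers, each of width at least two, and $d\ge2$. The activation $\sigma$ is real analytic on $\mathbb R$ and satisfies

$$A\sigma+B\sigma'=C\ \text{ for polynomials }A,B,C\quad\Longrightarrow\quad A=B=C=0. \tag{H}$$

Tanh, sigmoid, softplus, SiLU and GELU all satisfy (H); see Appendix A.

**The data.** The training set is $(x_a,y_a)_{a\le n}$. We assume $d+3\le n\le N'$, where $N'$ counts the parameters outside the first layer. "Almost every dataset" refers to Lebesgue measure on inputs and labels. We write

$$f_a=f(\cdot,x_a),\quad F=(f_a)_a,\quad X_a=\nabla_\theta f_a,\quad J=DF,\quad K=JJ^T .$$

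Thus $K_{ab}=\langle X_a,X_b\rangle$ is the single-checkpoint TracIn score, computed on outputs, and $K_{aa}$ is a self-influence. The zero-loss set is $M=F^{-1}(y)$.

**The perturbations.** For $\varepsilon=(\alpha,\beta)\in\mathbb R^{2n}$ let

$$\mathcal L(\theta,\varepsilon)=\tfrac12\sum_a(1+\alpha_a)\big(f_a(\theta)-y_a-\beta_a\big)^2 .$$

Up to an additive constant, this is the same as adding relabelled copies $(x_a,y_a\pm1)$ with small signed weights. A *schedule* is a piecewise smooth function $\varepsilon:[0,T]\to\mathbb R^{2n}$, and its *size* is $\sup_t\|\varepsilon(t)\|_\infty$. Its *training map* $\Psi$ sends $\theta(0)$ to $\theta(T)$ under

$$\dot\theta=-\nabla_\theta\mathcal L(\theta,\varepsilon(t)).$$

A schedule depends on time only.

**Symmetries.** Let $\Gamma$ be the group of Euclidean isometries $\gamma$ of $\mathbb R^N$ such that $f(\gamma\theta,x)=f(\theta,x)$ for all $\theta,x$. It contains, for instance, the permutations of hidden units. Every training map commutes with $\Gamma$. We call a function or vector field *symmetric* if it is $\Gamma$-invariant.

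**Vector fields.** We write $Vh$ for the derivative of $h$ along $V$, $e^{tV}$ for the flow, and $[V,V']=DV'\,V-DV\,V'$. Let $\Sigma$ be the closed set where the $X_a$ and their iterated brackets fail to span $\mathbb R^N$. It contains, for example, the networks with two identical units. Put

$$\Omega=\{\det K\neq0\}\setminus\Sigma,\qquad M^\circ=M\cap\Omega .$$

Where $K$ is invertible, let $J^+=J^TK^{-1}$, let $\Pi=I-J^+J$, and define

$$Y_a=J^+e_a,\qquad Z_{ab}=\Pi\,[X_a,X_b].$$

A field $V$ is *vertical* if $JV=0$, that is, if it preserves all training outputs.

## 3 Problematic assumptions about small perturbations

### 3.1 Problematic Assumption #1: The flat directions can be held fixed

At $\theta_0\in M^\circ$ the Hessian of the unperturbed loss is $J^TJ$, whose kernel is the tangent space of $M$. Inverting it on the complement of that kernel, as in [SFTZ23], gives $Y_a$ as the influence of label $a$ and predicts no motion along $M$. This is accurate for a long time.

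**Proposition 1.** *For each $\theta_0\in M^\circ$ there are $c,C>0$ such that, under any schedule of size $\delta$ and as long as $\delta^2(1+t)\le c$,*

$$\|\theta(t)-\theta_0\|\le C(\delta+\delta^2t),\qquad \|\Pi(\theta_0)(\theta(t)-\theta_0)\|\le C\delta^2(1+t).$$

The term $\delta^2t$ can accumulate, however. The same drift is familiar in robotics, where pseudo-inverse control around a closed path does not return an arm to its initial posture [KH83].

### 3.2 Problematic Assumption #2: What IF miss averages out over seeds

Different seeds reach different points of $M$, with different features and different drift directions. A perturbation designed to move one of them has no evident reason to move the others in a related way. One might therefore expect the part of the effect that is common to all seeds to stay small. The next section shows that this expectation is false.

## 4 What small perturbations can do

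*All proofs are deferred to the Appendix.*

### 4.1 A generic training set can move and identify the model

Call the functions $X_{a_1}\cdots X_{a_k}f_b$, for $k\ge0$, the *responses*. They record how the training outputs react to gradient steps on training examples. For example, $X_af_b=K_{ab}$.

**Theorem 1.** *For almost every dataset the following hold.*

1. *$\Sigma$ has measure zero, and $K$ is invertible on $M$. The set $\Sigma\cap M$ is a countable union of submanifolds of codimension at least two in $M$.*
2. *$\Gamma$ acts freely and properly discontinuously outside $\Sigma$. Two points outside $\Sigma$ with the same responses lie in the same $\Gamma$-orbit.*
3. *For $a\ne b$, the function $Z_{ab}K_{aa}$ is defined and nonzero almost everywhere.*
4. *If the last hidden layer has more than $n$ units, then $M^\circ$ is connected.*

From now on we fix such a dataset.

### 4.2 Oscillating labels make a model act on its own influence scores

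Fix $\delta_0\in(0,1)$ and allow only example weights in $[1-\delta_0,1+\delta_0]$. Let $\mathfrak X$ be the space of smooth symmetric fields $V$ on $\Omega$ for which $JV$ is a constant vector $v$.

We call $V\in\mathfrak X$ *realizable* if its flow can be imitated in the following sense. Take any $y'\in\mathbb R^n$, any compact $\mathcal C\subset\Omega\cap F^{-1}(y')$, any $t>0$ such that the flow of $V$ exists on $\mathcal C$ up to time $t$, and any $\delta>0$. Then some schedule keeps the labels within $\delta$ of the segment $[y',y'+tv]$ and satisfies $\|\Psi-e^{tV}\|\le\delta$ on $\mathcal C$.

Let $\mathfrak g$ be the set of $V$ for which both $V$ and $-V$ are realizable.

**Theorem 2.** *The set $\mathfrak g$ is a Lie algebra, closed in $\mathfrak X$ under locally uniform limits. For all $a\neq b$ and every smooth $\chi:\mathbb R\to\mathbb R$, it contains*

$$Y_a,\qquad K_{ab}Z_{ab},\qquad \chi(K_{aa})Z_{ab}.$$

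The last family is conditional on the model. If $\chi$ is a bump function, one schedule moves the models whose self-influence lies in a chosen interval and leaves the others essentially in place. This uses nonlinearity in the parameters: for a linear model every $Z_{ab}$ vanishes.

### 4.3 Symmetry is the only restriction

**Theorem 3.** *Let $V$ be any smooth symmetric vector field tangent to $M^\circ$. Let $\mathcal C\subset M^\circ$ be a compact set on which its flow exists up to time $t$. For every $\delta>0$ there is one schedule of size at most $\delta$ such that*

$$\sup_{\theta\in\mathcal C}\big\|\Psi(\theta)-e^{tV}\theta\big\|\le\delta .$$

The symmetry hypothesis is necessary, because training maps commute with $\Gamma$. The field $V$ may otherwise depend on the model in any smooth way, including through its predictions on inputs outside the training set.

## 5 Using Small Perturbations for Model Editing

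Let $L'\ge0$ be a smooth loss on any finite set of new examples. The flow $\psi_t$ of $-\Pi\nabla L'$ on $M$ fine-tunes on these examples while retaining every training prediction.

**Corollary 1.** *For each $t>0$ there is a closed set of measure zero in $M$ with the following property. For every compact $\mathcal C\subset M$ avoiding it and every $\delta>0$, one schedule of size at most $\delta$, acting only on the original examples, satisfies $\|\Psi-\psi_t\|\le\delta$ on $\mathcal C$.*

We next turn to training from scratch.

**Corollary 2.** *Suppose that the last hidden layer has more than $n$ units. Let $\theta_{\rm init}$ have an absolutely continuous law, and let $p$ be the probability that unperturbed gradient flow converges to a point of $M$. For every $\theta^*\in M$ and $\delta>0$ there is one schedule of size at most $\delta$ such that*

$$\mathbb P\big(\operatorname{dist}(\Psi(\theta_{\rm init}),\Gamma\theta^*)<\delta\big)\ge p-\delta .$$

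*The same schedule works for SGD with independent uniform minibatches and any sufficiently small step size, with probability at least $p-2\delta$ over the initialization and the batches.*

Every point of $\Gamma\theta^*$ computes the same function as $\theta^*$. If the last hidden layer has at least $n+r$ units, $\theta^*$ can be chosen to take arbitrary values at any $r$ distinct new inputs (Appendix B, Step 5). For such networks we draw three conclusions.

> 1. No bound on the effect of a schedule can both hold uniformly in training time and vanish with the size of the schedule. This remains true for the distribution of predictions over seeds.
> 2. A behavior that is reproducible across seeds need not be traceable to the content of any example. Labels and weights within $\delta$ of the original ones can produce either answer on a test point.
> 3. Any edit that keeps the training set fitted can be carried out through the data, to arbitrary accuracy and without access to the model.

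## 6 Limitations

Our results are existence theorems. The schedule depends on the architecture, the data, the target and the set or law of the starting points. Proposition 1 shows that a change of order one needs time of order at least $\delta^{-2}$. We prove no upper bound, and we do not claim a practical editing method or attack.

The schedules vary in time and may touch the weight and label of every example, so the results do not describe a one-off deletion. We treat the squared loss without weight decay. ReLU networks, and architectures with continuous symmetries such as attention, have conservation laws [MGP23] and would need a different statement.

## 7 Conclusions

IF describe the first-order response to a small perturbation, and that description is known to expire. We studied what can happen afterwards. The second-order terms that IF discard let each model react to its own influence scores, and composing these reactions yields every symmetric update rule on the regular part of the zero-loss manifold. Parameter divergence can therefore carry an arbitrary message that nearly all seeds receive in the same way. Guarantees for attribution must restrict the training time or the form of the perturbation, even when they average over seeds.

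## A Preliminaries

"Null" means of measure zero. A "hypersurface" is a connected analytic submanifold of codimension one. We use four standard facts.

**(F1)** The common zero set of a family of analytic functions on $\mathbb R^k$, not all zero, is a countable union of connected analytic submanifolds of positive codimension, called strata [BM88]. In particular, the rank of an analytic family of vectors is maximal outside a closed null set. A closed countable union of submanifolds of codimension at least two does not disconnect a connected manifold.

**(F2)** For a family of analytic vector fields, each point lies on an immersed submanifold whose tangent spaces are spanned by the fields and their brackets [AS04, Ch. 5]. Hence a solution of $\dot\theta=\sum_a\xi_a(t)X_a$ with $\xi$ integrable cannot enter or leave $\Sigma$. After a change of time, this also applies to its limit as $t\to\infty$.

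**(F3)** Suppose that finitely many analytic fields $V_j$ and their brackets span at both $\theta$ and $\theta'$. Then there is a sequence $j_1,\dots,j_k$ such that both maps

$$E(\mathbf t)=e^{t_kV_{j_k}}\cdots e^{t_1V_{j_1}}\theta,\qquad E'(\mathbf t)=e^{t_kV_{j_k}}\cdots e^{t_1V_{j_1}}\theta'$$

are submersions at almost every small $\mathbf t$. Indeed, Krener's construction [AS04, Ch. 8] gives for each point a sequence attaining full rank at arbitrarily small times. Concatenate the two sequences and use analyticity. Consequently, $E(\mathbf t)$ and $E'(\mathbf t)$ avoid any given null set for almost every small $\mathbf t$.

**(F4)** If a hypersurface lies in a null set that is invariant under the flow of a field, the field is tangent to the hypersurface. Otherwise the flow would sweep out an open subset of the null set.

**Verifying (H).** Tanh and sigmoid have infinitely many simple complex poles, at which $\sigma'$ has double poles. This forces $B=0$, and then $A=C=0$. For softplus, SiLU and GELU, letting $z\to-\infty$ gives $C=0$, and letting $z\to+\infty$ gives $B=-zA$. Then $A(\sigma-z\sigma')=0$, so $A=0$. Note also that (H) excludes polynomial $\sigma$.

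The next lemma is a form of the Bautin ideal argument; see [FY97].

**Lemma 1.** *Let $G(t,\omega)$ be a vector-valued analytic function near $(0,\omega_0)$. Let $\omega_k\to\omega_0$ and $\lambda_k\to\infty$, with $G(\cdot,\omega_k)\not\equiv0$. Along a subsequence, suitable multiples of $G(s/\lambda_k,\omega_k)$ converge, locally uniformly in $s$, to a nonzero vector polynomial.*

*Proof.* Write $G=\sum_jG_j(\omega)t^j$. The ring of analytic germs at $\omega_0$ is Noetherian. So the ideal $I$ generated by the components of all the $G_j$ is generated by those of $G_0,\dots,G_r$, for some $r$.

In the ring of germs at $(0,\omega_0)$, each component of $t^{-r-1}(G-\sum_{j\le r}G_jt^j)$ lies in $(I)+(t^l)$ for every $l$. By Krull's intersection theorem it lies in $(I)$. Thus, near $(0,\omega_0)$,

$$\Big\|G-\sum_{j\le r}G_jt^j\Big\|\le C|t|^{r+1}\max_{j\le r}\|G_j(\omega)\|.$$

Divide $G(s/\lambda_k,\omega_k)$ by $\max_{j\le r}\|G_j(\omega_k)\|\lambda_k^{-j}$, which is positive for large $k$. The result is a polynomial of degree at most $r$ whose largest coefficient has norm one, plus $O(|s|^{r+1}/\lambda_k)$. Pass to a convergent subsequence. ∎

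Write $\theta=(W,u)$ and $f=\varphi(W\tilde x,u)$, where $\tilde x=(x,1)$ and $W$ is the first layer with its bias. Then

$$\nabla_\theta f=(\nabla_z\varphi\,\tilde x^T,\ \nabla_u\varphi).$$

Call $(\zeta,v,u)$ *good* if no nonzero vector polynomial $P(s)$ satisfies $\langle P(s),\nabla\varphi(\zeta+sv,u)\rangle\equiv0$, where $\nabla\varphi=(\nabla_z\varphi,\nabla_u\varphi)$. This is a local identifiability property; compare [Fef94].

**Lemma 2.**

1. *Almost every $(\zeta,v,u)$ is good.*
2. *For almost every $\theta$, the vectors $\nabla_\theta f(\theta,x)$, $x\in\mathbb R^d$, span $\mathbb R^N$.*
3. *For almost every $(z,u)$, the matrix $H=\nabla^2_z\varphi$ is invertible, and $g=\nabla_z\varphi$ and $Hg$ are linearly independent.*

*Proof.* (1) We begin with a single unit. Let $\tau$ be a nonconstant analytic function on $\mathbb R$, and let $\mathcal T,\mathcal U$ be finite-dimensional spaces of analytic functions. We claim that for some affine function $z$ of $\tau$, the relation

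$$A\sigma(z)+B\sigma'(z)=C,\qquad A,B\in\mathcal T,\ C\in\mathcal U,$$

has only the zero solution. Choose $s_0$ with $\tau'(s_0)\ne0$ and try $z=\lambda(\tau-\tau(s_0))$. Suppose that every $\lambda$ admits a nonzero solution, and normalize its coefficient vector $\omega$ to length one. Along a sequence $\lambda\to\infty$ on which $\omega$ converges, apply Lemma 1 to $(A,B,C)(s_0+t/\tau'(s_0))$. The limit is a nonzero polynomial relation, contradicting (H).

Now feed $\zeta+sv$ to the first layer and fix a degree $r$. We prove the following by induction on the layer. For almost all parameters, the partial derivatives of a unit's preactivation with respect to the entries of $(\zeta,u)$ on which it depends satisfy no nontrivial linear relation with polynomial coefficients of degree at most $r$. This is clear in the first layer.

Consider a preactivation $o_0+\sum_jo_j\sigma(z_j)$. The $z_j$ are affine functions of features $h(s)$, with $h(s)=s$ if the $z_j$ are in the first layer. Fix generic lower layers, so that $h_1$ is nonconstant. Let $\mathcal T$ be spanned by the products of $1,s,\dots,s^r$ with $1$, the $h_l$ and their parameter derivatives. Applying the claim one unit at a time with $\tau=h_1$, we find that the sum

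$$\mathcal T+\sum_j\mathcal T\sigma(z_j)+\sum_j\mathcal T\sigma'(z_j)$$

is direct for some incoming parameters of the $z_j$, and hence for almost all.

A polynomial relation has the form

$$P_0+\sum_jP_j\sigma(z_j)+\sum_jo_j\sigma'(z_j)\sum_\ell Q_\ell\,\partial_\ell z_j=0,$$

where $\ell$ runs over the remaining parameters. Each inner sum lies in $\mathcal T$. So $P_0=P_j=0$, and each inner sum vanishes when all $o_j\ne0$. The induction hypothesis gives $Q_\ell=0$ for all $\ell$. Intersecting over $r$ proves (1).

(2) If $(P,q)$ is orthogonal to all these gradients, then $\langle(P\tilde x,q),\nabla\varphi(W\tilde x,u)\rangle\equiv0$. Restrict $x$ to each coordinate axis and apply (1).

(3) One example suffices. Choose $u$ so that $\varphi(z)=\chi(\tau\sum_j\sigma(z_j))$, with $\chi'(0)\ne0$ and $\tau$ a small number. Then

$$g=\tau\chi'(0)(\sigma'(z_j))_j+O(\tau^2),\qquad H=\tau\chi'(0)\operatorname{diag}(\sigma''(z_j))+O(\tau^2).$$

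Take the $\sigma'(z_j)$ nonzero, and the $\sigma''(z_j)$ nonzero and distinct. ∎

**Lemma 3.** *No hypersurface $S\subset\mathbb R^N$ is tangent to $\nabla_\theta f(\cdot,x)$ for every $x$.*

*Proof.* We prove by induction on the layer that, if $z$ is the preactivation of a unit and all the $\nabla_\theta z(\cdot,x)$ are tangent to $S$, then so is the direction of every parameter on which $z$ depends. For the output unit this is impossible. For the first layer it is clear.

Let $z=o_0+\sum_jo_jh_j$ with $h_j=\sigma(z_j)$. If the conclusion fails, shrink $S$ so that its normal everywhere has a nonzero component along the parameters of $z$. Then $S$ lies in the set where the partial derivatives of $z$ in these parameters are linearly dependent functions of $x$. This set is null, by Lemma 2(2) applied to the subnetwork, and it is invariant under scaling $(o_j)_{j\ge1}$. By (F4), $\sum_{j\ge1}o_j\partial_{o_j}$ is tangent to $S$. The three terms of

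$$\nabla_\theta z=\partial_{o_0}+\sum_jh_j\partial_{o_j}+\sum_jo_j\nabla_\theta h_j$$

are eigenvectors of the bracket with this field, with eigenvalues $0,-1,1$. Hence each is tangent to $S$.

If the normal had a nonzero component along $(o_j)_{j\ge1}$ on an open piece of $S$, the $h_j$ would be linearly dependent functions of $x$ there. That condition defines a null set invariant under translating the $o_j$, which contradicts (F4). So each $\partial_{o_j}$ is tangent, and so is its bracket $\sigma'(z_j)\nabla_\theta z_j$ with the third term.

By analyticity, either all the $\nabla_\theta z_j(\cdot,x)$ are tangent, or $\sigma'(z_j)\equiv0$ on $S\times\mathbb R^d$. In the second case $z_j$ is constant on $S\times\mathbb R^d$. Then $S$ lies in the null set where $z_j$ does not depend on $x$, so the bias direction of $z_j$ is tangent by (F4). This contradicts the constancy of $z_j$. The first case therefore holds for every $j$, and the induction hypothesis finishes the proof. ∎

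## B Proof of Theorem 1

**Step 1: two examples.** *For almost every $(\theta,x_1,x_2)$ the following holds. If $\nu=(P,q)$ is orthogonal to all the $\operatorname{ad}_{X_1}^kX_2(\theta)$, or to all the $\nabla(X_1^kf_2)(\theta)$, $k\ge0$, then $q=0$ and $P\tilde x_2=0$.*

Let $\Phi_t=e^{tX_1}$ and $\Phi_t\theta=(W(t),u(t))$. Define $(P(t),q(t))$ as $(D\Phi_t)^{-T}\nu$ in the first case and $D\Phi_t\,\nu$ in the second. These curves are analytic in $(t,\theta,x_1,\nu)$, and their defining formulas do not involve $x_2$. Summing Taylor series, either hypothesis gives

$$\big\langle(P(t)\tilde x_2,\,q(t)),\ \nabla\varphi(W(t)\tilde x_2,u(t))\big\rangle=0 \tag{1}$$

on the interval where the flow exists.

Each assertion is an equality between two ranks. By (F1), if it does not hold almost everywhere, it fails on a dense open set. Suppose so. By Lemma 2(1) and (3), we can choose $\zeta,z_0,u$ such that $(\zeta,v,u)$ is good for $v=\nabla_z\varphi(z_0,u)$. With $\lambda_k\to\infty$, consider

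$$x_1=e_1,\qquad x_2=\lambda_ke_1,\qquad W=\big[\lambda_k^{-1}(\zeta-z_0)e_1^T,\ z_0\big].$$

Move these points and $u$ by $o(1/\lambda_k)$ into the dense set. There we have unit vectors $\nu_k$ satisfying (1) with $(P\tilde x_2,q)\ne0$, and we may assume that they converge.

Since $\dot W=\nabla_z\varphi\,\tilde x_1^T$, for each $s$ we have

$$W(s/\lambda_k)\tilde x_2\to\zeta+sv,\qquad u(s/\lambda_k)\to u .$$

Apply Lemma 1 to $G=\lambda_k^{-1}(P(t)\tilde x_2,q(t))$, with the convergent parameter $\omega=(\theta,x_1,\nu,\tilde x_2/\lambda_k,1/\lambda_k)$. In the limit, (1) becomes a nonzero polynomial relation. This contradicts goodness.

Now apply the statement to all ordered pairs among any $d+1$ or more examples. Their $\tilde x_a$ generically span $\mathbb R^{d+1}$. So *the brackets of these examples, and the gradients of their responses, each span $\mathbb R^N$ for almost every $\theta$ and almost all inputs.*

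**Step 2: part 1.** Write $\mathbf x=(x_1,\dots,x_n)$. The set $\boldsymbol\Sigma$ of pairs $(\theta,\mathbf x)$ with $\theta\in\Sigma$ is analytic, and it is null by Step 1. Let $\mathcal S$ be a stratum of codimension one. By (F2) and (F4), $X_n$ is tangent to $\mathcal S$.

Moreover, $\boldsymbol\Sigma$ lies in the corresponding set for the first $n-1$ examples. That set is null and invariant under translating $x_n$. By (F4), $\mathcal S$ is locally a product with an open set of values of $x_n$. If its normal had a nonzero $\theta$-component, fixing $x_1,\dots,x_{n-1}$ would give a hypersurface of $\mathbb R^N$ tangent to $\nabla_\theta f(\cdot,x)$ for an open set of $x$, hence for all $x$. Lemma 3 excludes this.

So the map $(\theta,\mathbf x)\mapsto(\mathbf x,F)$ is nowhere a submersion on $\mathcal S$. By Sard's theorem, almost every $(\mathbf x,y)$ is a regular value of this map and of its restriction to every stratum. For such a value $K$ is invertible on $M$, the strata of codimension one miss $M$, and the other strata meet $M$ in codimension at least two.

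**Step 3: part 2.** The group $\Gamma$ is closed in the Euclidean group. The generator of any one-parameter subgroup is orthogonal to all the $\nabla_\theta f(\cdot,x)$, so it vanishes by Lemma 2(2). Thus $\Gamma$ is discrete and acts properly discontinuously. If $\gamma$ fixes $\theta\notin\Sigma$, its differential fixes all the $X_a$ and their brackets at $\theta$, so $\gamma$ is the identity.

Let $k_\theta(x,x')=\langle\nabla_\theta f(\theta,x),\nabla_\theta f(\theta,x')\rangle$. Call $\theta'$ *locally identified* if the gradients of the responses of the first $n-2$ examples span $\mathbb R^N$ at $\theta'$. Since $n-2\ge d+1$, almost every point is locally identified. Call $\theta$ *ambiguous* if some locally identified $\theta'$ has all the same responses as $\theta$, but

$$(f(\theta,\cdot),k_\theta)\ne(f(\theta',\cdot),k_{\theta'}).$$

The ambiguous pairs $(\theta,\mathbf x)$ form a measurable set, since it is the projection of a countable union of compact sets.

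Fix $\theta$ and $x_1,\dots,x_{n-2}$. The candidates $\theta'$ are isolated points of a level set of the responses of these examples, so they are countable. For each candidate, the requirement that $f_n$ and $K_{n-1,n}$ agree at $\theta$ and $\theta'$ confines $(x_{n-1},x_n)$ to a null set. By Fubini's theorem, for almost all inputs the ambiguous points form a null set.

Now let $\theta,\theta'\notin\Sigma$ have the same responses, and take $E,E'$ from (F3) for the fields $X_a$. By Taylor expansion along the flows, $E(\mathbf t)$ and $E'(\mathbf t)$ have the same responses. For almost every small $\mathbf t$, the first is unambiguous and the second is locally identified. By continuity,

$$f(E(\mathbf t),\cdot)=f(E'(\mathbf t),\cdot),\qquad k_{E(\mathbf t)}=k_{E'(\mathbf t)}$$

for all small $\mathbf t$.

Work near a value of $\mathbf t$ where both maps are submersions and both endpoints satisfy Lemma 2(2). Equality of the kernels gives an orthogonal matrix $O(\mathbf t)$ with $\nabla_\theta f(E',x)=O\,\nabla_\theta f(E,x)$ for all $x$. Differentiating the equality of the functions then gives $DE'=O\,DE$. So $E'$, composed with a local section of $E$, has orthogonal differential. It is therefore the restriction of a Euclidean isometry $\gamma$. This isometry preserves $f$ on an open set, so $\gamma\in\Gamma$.

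We have shown that $E'(\mathbf t)\in\Gamma E(\mathbf t)$ for almost every small $\mathbf t$. Letting $\mathbf t\to0$ and using properness gives $\theta'\in\Gamma\theta$.

**Step 4: part 3.** By analyticity and Fubini's theorem, it suffices to find one $(\theta,\mathbf x)$ with $\det K\ne0$ and $Z_{12}K_{11}\ne0$. Let $W$ have first column $0$, second column $v$ and bias $z_0$. Choose these so that $(z_0,v,u)$ is good and Lemma 2(3) holds at $(z_0,u)$.

Take $x_1=\mu e_1$ and $x_2=2\mu e_1$ with $\mu>0$. Both have first-layer preactivation $z_0$. By goodness and $n\le N'$, we can choose $x_3,\dots,x_n$ on the second coordinate axis so that the $u$-gradients at $0,x_3,\dots,x_n$ are independent.

For a vector $w$, let $\iota(w)$ be the parameter direction equal to $w$ in the first column of $W$ and zero elsewhere. Then $X_2-X_1=\mu\,\iota(g)$. The $X_a$ therefore span the orthogonal sum of $\mathbb R\,\iota(g)$ and an $(n-1)$-dimensional space of vectors with zero first column. In particular $\det K\ne0$.

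Put $g'=(\partial_u\nabla_z\varphi)\nabla_u\varphi$. For $a,b\in\{1,2\}$, the $W$-block of $DX_b\,X_a$ is

$$\big(\langle\tilde x_a,\tilde x_b\rangle Hg+g'\big)\tilde x_b^T,$$

and its $u$-block is symmetric in $a,b$. Writing $\Pi_g$ for the projection onto $g^\perp$, we obtain

$$Z_{12}=\mu\,\iota\big(\Pi_g((1+2\mu^2)Hg+g')\big).$$

Since $\nabla K_{11}=2DX_1\,X_1$,

$$Z_{12}K_{11}=2\mu^2\big\langle\Pi_g((1+2\mu^2)Hg+g'),\ (1+\mu^2)Hg+g'\big\rangle .$$

The leading term in $\mu$ is $4\mu^6\|\Pi_gHg\|^2$, which is positive. So a large $\mu$ works.

**Step 5: part 4.** For distinct points $h_1,\dots,h_n$, the vectors $(\sigma(w\cdot h_a+w_0))_a$ span $\mathbb R^n$ as $(w,w_0)$ varies. To see this, choose $w$ with the $w\cdot h_a$ distinct, and suppose that $\sum_ac_a\sigma(s\,w\cdot h_a+w_0)\equiv0$. Differentiating at $s=0$ gives $\sum_ac_a(w\cdot h_a)^k=0$ for all $k$, because $\sigma$ is not a polynomial. Hence $c=0$.

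Generic hidden layers keep distinct inputs distinct. So any $n$ units of the last hidden layer generically give a feature matrix of rank $n$. Applied to $n+r$ inputs, this also proves the remark after Corollary 2.

Let $\mathcal N$ be the analytic set of hidden parameters at which the full last-layer feature matrix has rank below $n$. Suppose that it contains a hypersurface $S$. For each unit of that layer, $S$ lies in the null set where the *other* units give rank below $n$. By (F4), $S$ is tangent to all parameters of the layer. The rank is thus deficient for an open set of these parameters, and hence for all of them. So two examples have equal features in the preceding layer. By analyticity, one pair works throughout $S$.

If the preceding layer is hidden, it has at least two units. For each of them, $S$ lies in the null set where another unit takes equal values on this pair. By (F4), $S$ is tangent to all parameters of this layer too, so the pair has equal features one layer lower. Descending, we find two equal inputs, which we may exclude.

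Hence $\mathcal N$ has codimension at least two, and its complement is connected. Over that complement $M$ is a bundle of affine spaces of output parameters, so this part of $M$ is connected. By Sard's theorem, as in Step 2, the rest of $M$ has positive codimension for almost every dataset. So $M$ is connected, and by part 1 so is $M^\circ$. ∎

## C Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Work in a small ball around $\theta_0$, on which $K$ is uniformly positive definite. Let $\Lambda=\operatorname{diag}(1+\alpha)$. The residual $r=F-y$ satisfies $\dot r=-K\Lambda(r-\beta)$. For small $\delta$, differentiating $\|r\|^2$ gives $\|r\|\le C\delta$, and therefore $\|\dot\theta\|\le C\delta$. Since $\dot\theta=J^+\dot r$,

$$\frac{d}{dt}(\theta-J^+r)=-\Big(\frac{d}{dt}J^+\Big)r=O(\delta^2).$$

Integrating gives the first bound. The second follows from $\Pi(\theta_0)J^+(\theta)=O(\|\theta-\theta_0\|)$. For small $c$, the first bound keeps the trajectory in the ball. ∎

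*Proof of Theorem 2.*

**Step 1: closure properties.** Approximations by training maps can be composed. Choose the last schedule first. Its training map is continuous near the relevant compact set, so it tolerates a sufficiently small error from the earlier schedules.

The product formulas

$$\big(e^{tV/k}e^{tV'/k}\big)^k\to e^{t(V+V')},\qquad \big(e^{-sV'}e^{-sV}e^{sV'}e^{sV}\big)^k\to e^{t[V,V']},\quad s=\sqrt{t/k},$$

hold uniformly on compact sets. The intermediate points stay close to the limiting trajectories, so the condition on the labels is preserved. Thus the realizable fields form a convex cone, and $\mathfrak g$ is a Lie algebra.

If $V_k\to V\in\mathfrak X$ locally uniformly, the flows converge by Gronwall's inequality, which needs only the Lipschitz constant of $V$. So both the cone and $\mathfrak g$ are closed. We also note that

$$V\in\mathfrak g\text{ vertical}\quad\Longrightarrow\quad f_aV\in\mathfrak g, \tag{2}$$

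because $f_a$ is constant on each fiber of $F$.

**Step 2: one pulse.** Start from $\theta_0$ in a compact subset of $\Omega$, with $F(\theta_0)=y'$. Use constant allowed weights $\Lambda=\operatorname{diag}(w)$ and labels $y'+h\beta(t)$, where $\beta$ is bounded and equals a constant $v$ for $t\ge t_0$. All the estimates below are uniform in $\theta_0$ as $h\to0$.

Put $r=F-y'$ and $\xi=-\Lambda(r-h\beta)$, so that $\dot\theta=\sum_a\xi_aX_a$ and $\dot r=K\xi$. On $[0,t_0]$, Gronwall's inequality gives $\xi=O(h)$. Afterwards,

$$\frac d{dt}(\xi^T\Lambda^{-1}\xi)=-2\xi^TK\xi .$$

So $\|\xi(t)\|\le Che^{-t/C}$ while $\theta$ stays near $\theta_0$. This bound itself keeps $\theta$ within $O(h)$ of $\theta_0$. Hence $\theta(t)$ converges uniformly to a point $\theta_\infty$ with $F(\theta_\infty)=y'+hv$.

Let $U(t)=\int_0^t\xi$. Expanding the $X_b$ at $\theta_0$ gives

$$\theta_\infty-\theta_0=J^TU(\infty)+\sum_{a,b}DX_b\,X_a\int_0^\infty U_a\,dU_b+O(h^3). \tag{3}$$

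Applying $F$ gives $KU(\infty)=hv+O(h^2)$, so $\theta_\infty=\theta_0+hJ^+v+O(h^2)$. Iterating this map is Euler's method for the field $J^+v$. Hence $Y_a\in\mathfrak g$.

Now take $v=0$. Then $U(\infty)=O(h^2)$, so the symmetric part of the matrix $\int U_a\,dU_b$ is $O(h^4)$. The displacement is $O(h^2)$ and joins two points of one fiber, so applying $\Pi$ changes it by $O(h^4)$. Write $Z(p,q)=\sum_{a,b}p_aq_bZ_{ab}$, extended bilinearly to complex vectors. Equation (3) becomes

$$\theta_\infty-\theta_0=\tfrac12\int_0^\infty Z(U,\dot U)\,dt+O(h^3).$$

Let $\hat U$ solve the linear equation

$$\dot{\hat U}=-\Lambda K(\theta_0)\hat U+\Lambda\beta,\qquad \hat U(0)=0 .$$

The difference $r-hK(\theta_0)\hat U$ solves a linear equation with stable matrix $-K(\theta_0)\Lambda$ and forcing $(K(\theta)-K(\theta_0))\xi=O(h^2e^{-t/C})$. Hence $\int\|\dot U-h\dot{\hat U}\|\,dt=O(h^2)$, and

$$\theta_\infty=\theta_0+\tfrac12h^2V_\beta(\theta_0)+O(h^3),\qquad V_\beta=\int_0^\infty Z(\hat U,\dot{\hat U})\,dt .$$

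The field $V_\beta$ is smooth, symmetric and vertical. Euler's method shows that it is realizable.

**Step 3: the drift can be reversed.** For $z\in\mathbb C^n$, take $\Lambda\beta(t)=\operatorname{Re}(ze^{\mathrm it})$ on $[0,t_0]$ and zero afterwards. Put $R=(\Lambda K+\mathrm i)^{-1}$ and $Rz=p+\mathrm iq$. Up to exponentially decaying transients, $\hat U=p\cos t-q\sin t$ on $[0,t_0]$. Therefore, as $t_0\to\infty$,

$$\frac{2V_\beta}{t_0}\to-2Z(p,q)=\operatorname{Im}Z(Rz,\overline{Rz})$$

locally uniformly. For a complex matrix $S$, define

$$\mathcal D[S]=\sum_{a,b}(RSR^*)_{ab}Z_{ab}.$$

This is purely imaginary when $S$ is Hermitian. Summing over rank-one matrices $zz^*$, we have shown that $\operatorname{Im}\mathcal D[S]$ is realizable whenever $S\succeq0$.

With $\hat K=\Lambda^{1/2}K\Lambda^{1/2}$, the matrix

$$R\Lambda R^*=\Lambda^{1/2}(\hat K^2+I)^{-1}\Lambda^{1/2}$$

is real and symmetric, so $\mathcal D[\Lambda]=0$. Any Hermitian matrix becomes positive after adding a multiple of $\Lambda$. Thus $\operatorname{Im}\mathcal D[S]\in\mathfrak g$ for all Hermitian $S$, and by linearity

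$$Z(Re_a,\overline{Re_b})\in\mathfrak g+\mathrm i\mathfrak g\qquad\text{for all }a,b. \tag{4}$$

**Step 4: small weight changes suffice.** Since $K\succ0$, the matrix $\Lambda K$ has real spectrum for every $w\in\mathbb R^n$. So the field in (4), restricted to any compact subset of $\Omega$, is an analytic function of $w\in\mathbb R^n$ with values in the space of continuous fields.

A continuous linear functional that annihilates the restriction of $\mathfrak g$ vanishes on this field for an open set of $w$, hence for all $w$. By the Hahn–Banach theorem and the closedness of $\mathfrak g$, (4) holds for every $w\in\mathbb R^n$.

Take $w=se_a$. For $b\neq a$,

$$Re_a=\frac{e_a}{\mathrm i+sK_{aa}},\qquad Re_b=-\mathrm i\Big(e_b-\frac{sK_{ab}}{\mathrm i+sK_{aa}}e_a\Big),$$

and so

$$Z(Re_a,\overline{Re_b})=\frac{Z_{ab}}{1-\mathrm isK_{aa}},\qquad Z(Re_b,\overline{Re_b})=\frac{2\mathrm isK_{ab}}{1+s^2K_{aa}^2}\,Z_{ab}.$$

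Differentiating in $s$ at $0$ shows that $K_{ab}Z_{ab}$ and all the $K_{aa}^kZ_{ab}$, $k\ge0$, lie in $\mathfrak g$. Polynomial approximation then gives $\chi(K_{aa})Z_{ab}\in\mathfrak g$. ∎

## D Proof of Theorem 3

By Theorem 1, $\Omega/\Gamma$ is a manifold. We show that $\mathfrak g$ contains every smooth symmetric vertical field on $\Omega$. This suffices: take $\delta_0\le\delta$, extend $V$ from the closed submanifold $M^\circ/\Gamma$, and apply $\Pi$.

Fix $a\ne b$ and write

$$Z=Z_{ab},\qquad \rho=K_{aa},\qquad \kappa=Z\rho,\qquad c=\kappa^3 .$$

Let $\mathcal A$ be the space of smooth symmetric functions $h$ with $hZ\in\mathfrak g$. By Theorem 2 and (2), it contains $1$, $\rho$ and all the $f_j$.

**Step 1: multipliers can be multiplied and differentiated.** For $V,V'\in\mathfrak g$, Theorem 2 shows that $\mathfrak g$ contains

$$[V,\sin(\lambda\rho)Z]=\lambda\cos(\lambda\rho)(V\rho)Z+\sin(\lambda\rho)[V,Z],$$

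$$-[V',\cos(\lambda\rho)Z]=\lambda\sin(\lambda\rho)(V'\rho)Z-\cos(\lambda\rho)[V',Z].$$

Recall that $[hZ,h'Z]=(h\,Zh'-h'\,Zh)Z$. Since $\cos^2+\sin^2=1$, the bracket of the two fields above is $\lambda^3\kappa(V\rho)(V'\rho)Z+O(\lambda^2)$, locally uniformly. Dividing by $\lambda^3$ and letting $\lambda\to\infty$ gives

$$\kappa\,(V\rho)(V'\rho)\in\mathcal A .$$

Two special cases are

$$chh'\in\mathcal A\quad(h,h'\in\mathcal A),\qquad\qquad \kappa^2\,V\rho\in\mathcal A\quad(V\in\mathfrak g). \tag{5}$$

In particular $c\in\mathcal A$ and $c\mathcal A\subset\mathcal A$. Let $\mathcal B$ be the set of smooth symmetric $h$ such that $c^kh\in\mathcal A$ for some $k\ge0$. By (5), $\mathcal B$ is an algebra containing $\mathcal A$.

For $h\in\mathcal A$ and $V\in\mathfrak g$,

$$c\,Vh=\kappa^2[V,hZ]\rho-h\,\kappa^2[V,Z]\rho\in\mathcal B,$$

so $Vh\in\mathcal B$. If only $c^kh\in\mathcal A$, the identity $c^kVh=V(c^kh)-kc^{k-1}h\,Vc$ gives the same conclusion. Thus *$\mathcal B$ is stable under differentiation along $\mathfrak g$.*

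**Step 2: $\mathcal B$ separates $\Gamma$-orbits.** Let $\mathcal O$ be the ring of analytic functions on $\mathbb R^N$ divided by powers of $\det K$. It is an integral domain, and its nonzero elements vanish only on null sets. Put $\mathcal B_0=\mathcal B\cap\mathcal O$, and let $\mathbb F$ be its field of fractions.

The fields $Y_j$, $Z_{jl}$, $K_{jl}Z_{jl}$ and $K_{ll}Z_{jl}$ lie in $\mathfrak g$ and have coefficients in $\mathcal O$. So they preserve $\mathcal B_0$ and $\mathbb F$. If $K_{jj}\in\mathbb F$ and $l\ne j$, then Theorem 1(3) lets us write

$$K_{jl}=\frac{(K_{jl}Z_{jl})K_{jj}}{Z_{jl}K_{jj}}\in\mathbb F,\qquad K_{ll}=\frac{(K_{ll}Z_{jl})K_{jj}}{Z_{jl}K_{jj}}\in\mathbb F .$$

Starting from $K_{aa}$, we find that every entry of $K$ lies in $\mathbb F$. So $X_j=\sum_lK_{jl}Y_l$ preserves $\mathbb F$, and every response lies in $\mathbb F$. There are countably many responses. Outside one null set, they are therefore all determined by the values of the functions in $\mathcal B_0$.

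Suppose that $\theta,\theta'\in\Omega$ agree on $\mathcal B_0$. The $Y_j$ and their brackets span on $\Omega$, because the $Y_j$ span the same distribution as the $X_j$. Take $E,E'$ from (F3) for the $Y_j$. By Taylor expansion, $E(\mathbf t)$ and $E'(\mathbf t)$ agree on $\mathcal B_0$. For almost every small $\mathbf t$ both avoid the null set, so they have the same responses. By Theorem 1(2) they lie in one $\Gamma$-orbit. Letting $\mathbf t\to0$ gives $\theta'\in\Gamma\theta$.

**Step 3: Stone–Weierstrass.** By (5), $c\mathcal A$ is an algebra contained in $\mathcal A$. It contains $c$, and it contains $c^kh$ for each $h\in\mathcal B$ and all large $k$. By Step 2 it separates the points of $\Omega/\Gamma$ at which $c\ne0$, and it vanishes at none of them.

On each compact set, the Stone–Weierstrass theorem shows that its closure contains every continuous function vanishing on $\{c=0\}$. Since $\mathfrak g$ is closed, $h\kappa Z\in\mathfrak g$ for *every* smooth symmetric $h$.

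**Step 4: all vertical directions.** Let $\mathfrak m$ be the set of vertical fields $V$ such that $hV\in\mathfrak g$ for every smooth symmetric $h$. It is a module over these functions. It is also an ideal of $\mathfrak g$, because

$$h[V',V]=[V',hV]-(V'h)V .$$

Put $\pi=\prod_{a\ne b}Z_{ab}K_{aa}$, a nonzero element of $\mathcal O$. Step 3 applies to every pair, so $\pi Z_{ab}\in\mathfrak m$ for all $a,b$.

The bracket $[Y_a,Y_b]$ is vertical, so it equals its projection by $\Pi$:

$$[Y_a,Y_b]=\sum_{j,l}(K^{-1})_{aj}(K^{-1})_{bl}Z_{jl}.$$

Hence $\pi[Y_a,Y_b]\in\mathfrak m$. By induction, using

$$\pi^{k+1}[Y_j,V]=\pi[Y_j,\pi^kV]-k(Y_j\pi)\,\pi^kV,$$

every bracket of two or more $Y_j$ lies in $\mathfrak m$ after multiplication by a power of $\pi$. These brackets span $\ker J$. So the analytic elements of $\mathfrak m$ span $\ker J$ wherever $\pi\neq0$.

The analytic elements of $\mathfrak m$ are stable under brackets with the $Y_j$. By Taylor expansion, the flows of the $Y_j$ preserve their span, and hence its dimension. By (F3), these flows take any point of $\Omega$ to a point where $\pi\ne0$. So $\mathfrak m$ spans $\ker J$ everywhere on $\Omega$.

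A partition of unity now shows that $\mathfrak m$ contains every compactly supported smooth vertical field on $\Omega/\Gamma$. Every other smooth vertical field is a locally uniform limit of these. ∎

## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The field $-\Pi\nabla L'$ is symmetric and tangent to $M$. A trajectory from $\theta$ has length at most $\sqrt{tL'(\theta)}$ up to time $t$, and $M$ is closed, so $\psi_t$ is defined on all of $M$.

The points whose trajectory meets $\Sigma$ during $[0,t]$ form a closed set. It is null in $M$, since it is swept out by the flow from countably many submanifolds of codimension at least two. Apply Theorem 3 on its complement. ∎

*Proof of Corollary 2.* Suppose that unperturbed training converges to $\theta_\infty\in M$. Since $K(\theta_\infty)$ is invertible, the residual decays exponentially and is integrable. By (F2), $\theta_\infty\in\Sigma$ implies $\theta_{\rm init}\in\Sigma$, which has probability zero. The limit therefore defines a measure of mass $p$ on $M^\circ/\Gamma$. By Theorem 1 this is a connected manifold, and its dimension is $N-n\ge2$.

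Let $\mathcal U\subset M^\circ/\Gamma$ be the set of orbits at distance less than $\delta/2$ from $\Gamma\theta^*$. It is open and nonempty. By the Besicovitch covering theorem, finitely many disjoint closed coordinate balls carry mass greater than $p-\delta/2$.

On a connected manifold of dimension at least two, the centers of these balls can be moved one at a time into $\mathcal U$ by finitely many compactly supported flows. The composition also takes a neighborhood of each center into $\mathcal U$. Precede it by a flow that shrinks each ball into that neighborhood.

Lift these flows to $M^\circ$. Choose a compact set $\mathcal C\subset M^\circ$ above the balls such that $\theta_\infty\in\mathcal C$ with probability greater than $p-\delta/2$. By Theorem 3 and the composition argument in Step 1 of the proof of Theorem 2, one schedule of size at most $\delta$ takes $\mathcal C$ to distance less than $\delta$ from $\Gamma\theta^*$. By continuity it does the same on an open neighborhood of $\mathcal C$ in $\mathbb R^N$.

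Every run whose limit is in $\mathcal C$ eventually stays in this neighborhood. Prefixing a sufficiently long period with $\varepsilon=0$ therefore gives success probability at least $p-\delta$.

For SGD with step size $\eta$, use at step $k$ the unbiased minibatch estimate of $\nabla_\theta\mathcal L(\cdot,\varepsilon(k\eta))$. The successful initializations for gradient flow form an open set, which has a compact subset of probability at least $p-3\delta/2$. Stop SGD when it leaves a compact neighborhood of the corresponding trajectories. The accumulated sampling noise is then a martingale of variance $O(\eta T)$. Doob's and Gronwall's inequalities show that SGD converges in probability to gradient flow as $\eta\to0$, uniformly on that compact subset. This proves the last statement. ∎
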